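\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{indentfirst}
\usepackage{dsfont}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent\textit{Proof.}}{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\one}{\mathds 1}

\title{Rigidity of the maximum entropy interpretation of generalized empirical likelihood under normalized priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rochet showed that many generalized empirical likelihood (GEL) estimators are maximum entropy on the mean (MEM) estimators for a prior that gives independent weights to the observations. Such a prior is not a distribution on probability measures. We determine what remains of this interpretation when the weights are bounded and have a fixed total mass, their dependence being arbitrary. Let the divergence $f$ be twice continuously differentiable near $1$, with $f''(1)>0$. If priors of this kind reproduce its estimator exactly for infinitely many sample sizes, even only for nearly uniform weights in one linear model, then $1/f''$ is affine near $1$. For $n\geq3$, the priors are then affine images of the $m$ out of $n$ bootstrap or, in the quadratic case, spherical distributions. Empirical likelihood is excluded at every sample size $n\geq 3$.
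\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with distribution $\mu_0$, and let $\theta_0\in\Theta\subset\R^d$ be identified by the moment condition
\begin{equation}\label{moment}
\int\Phi(\theta_0,x)\,d\mu_0(x)=0 ,
\end{equation}
for a given $\R^k$-valued map $\Phi$. Generalized empirical likelihood (GEL) reweights the sample so that \eqref{moment} holds, at the smallest cost in an $f$-divergence. Its best known instances are empirical likelihood (EL) \cite{Owen,QL}, exponential tilting (ET) \cite{KS} and the continuous updating estimator (CUE) \cite{HHY,NS}.

Rochet \cite{Rochet} gave these estimators a Bayesian meaning through maximum entropy on the mean (MEM) \cite{GG}. His Theorem 2.1 expresses the MEM estimator for an arbitrary prior on the vector of weights, and shows that a prior with i.i.d.\ coordinates yields a GEL estimator. Exponential, Poisson and Gaussian weights give EL, ET and CUE. However, independent weights have a random sum, so the prior does not live on the set of probability measures, where the unknown $\mu_0$ lies. The natural improvement would be to obtain the same estimators from priors on probability measures. For instance, the exponential prior is motivated in \cite{Rochet} by its constant density on the simplex. One may therefore expect the uniform law on the simplex, which is Rubin's Bayesian bootstrap \cite{Rubin}, or some correction of it, to give EL.

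There is some support for this hope. ET is obtained by tilting the multinomial resampling distribution, as in Efron \cite{Efron}. Dirichlet distributions with growing parameters have the EL divergence as their large deviation rate \cite{GO}, and Broniatowski and Stummer \cite{BS} recover other power divergences from the large deviations of normalized independent weights. Schennach \cite{Schennach} obtains a related likelihood from a limit of priors on distributions. Apart from the first, these statements concern limits along sequences of priors. The exact obstructions we know of concern independent weights. For example, the power divergences with exponent between $1$ and $2$ are not Cram\'er transforms \cite{BE}. Correlated MEM priors are studied asymptotically in \cite{CGG}.\bigskip

We show that the improvement is impossible outside a one-parameter family. If bounded priors with fixed total mass reproduce a GEL estimator for infinitely many $n$, then near $1$ the divergence is quadratic or an affine transform of the ET divergence. We assume neither exchangeability nor any relation between the priors for different $n$. We also ask only that the estimators agree, and not the criteria they minimize. For the surviving divergences we find all the priors when $n\geq3$. In particular, the bootstrap is the only family of priors on probability measures that reproduces a smooth GEL estimator, for all positive weights and infinitely many $n$. To our knowledge, even the case of EL was not known.

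Csisz\'ar \cite{Csiszar} singled out least squares and relative entropy by axioms on the selection rule, with no prior involved. Our proof uses the fact that the Laplace transform of a bounded prior is entire. Analytic continuation is a classical way to rule out a candidate variance function in dimension one, see \cite{LM}. Here no candidate is given: the divergence is unknown, and so is the link between it and the entropy.\bigskip

Section \ref{sec2} recalls the two procedures and defines what it means for a prior to represent a divergence. The results are stated and discussed in Section \ref{sec3}, and proved in Section \ref{sec4}.

\section{The two estimation procedures}\label{sec2}

For $w\in\R^n$, put $\mathbb P_n(w)=\frac1n\sum_i w_i\delta_{X_i}$. We write $\one=(1,\dots,1)$ and $v\cdot w=\sum_iv_iw_i$, also for complex vectors. Let
$$H=\{w\in\R^n:\ \one\cdot w=n\},\qquad \mathcal S_\theta=\Big\{w\in H:\ \sum_{i=1}^n w_i\Phi(\theta,X_i)=0\Big\}.$$
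As in \cite{Rochet}, negative weights are allowed unless the divergence or the prior forbids them.

\subsection{Generalized empirical likelihood}

The following condition is in force throughout.
\begin{description}
\item A.1. The function $f:\R\to[0,\infty]$ is convex and twice continuously differentiable near $1$, with $f(1)=f'(1)=0$ and $f''(1)=1$.
\end{description}
Set $F(w)=\sum_if(w_i)$. A \textit{GEL solution} is a pair $(\hat\theta,\hat w)$ that minimizes $F(w)$, with a finite value, subject to $\theta\in\Theta$ and $w\in\mathcal S_\theta$. EL corresponds to $f(x)=x-1-\log x$. For real $a\neq0$, define
$$f_a(1+x)=\frac{(1+ax)\log(1+ax)-ax}{a^2}\quad\text{if }1+ax\geq0,$$
and $f_a(1+x)=\infty$ otherwise. Let $f_0(1+x)=x^2/2$. Thus $f_1$ gives ET and $f_0$ gives CUE. Under A.1, the function $1/f''$ is affine near $1$ if and only if $f$ coincides there with some $f_a$.

\subsection{Maximum entropy on the mean}

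Let $\nu_0$ be a prior distribution for a vector of weights $W\in\R^n$, and let $\mathcal K$ denote the Kullback divergence. A \textit{MEM solution} is a pair $(\hat\theta,\nu^*)$ that minimizes $\mathcal K(\mu,\nu_0)$, with a finite value, subject to $\theta\in\Theta$ and $\mathbb E_\mu(W)\in\mathcal S_\theta$. For both procedures we call $\hat\theta$ an estimate. By Theorem 2.1 in \cite{Rochet}, if $\nu_0=\nu^{\otimes n}$ and the problem is feasible, MEM is the GEL procedure whose divergence is the conjugate $\Lambda_\nu^*$ of the log-Laplace transform of $\nu$.

We call a prior \textit{normalized} if it satisfies the next condition.
\begin{description}
\item A.2. The support of $\nu_0$ is a compact subset of $H$.
\end{description}
This holds whenever $\mathbb P_n(W)$ is a probability measure with nonnegative weights, that is, whenever $\nu_0$ is carried by the simplex $H\cap[0,\infty)^n$.

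A Bayesian interpretation of a GEL estimator should be valid in all models. We shall ask for it only in the estimation of a mean with one centered auxiliary variable:
\begin{equation}\label{test}
X=(Y,Z)\in\R^2,\qquad\Theta=[-1,1],\qquad\Phi(\theta,(y,z))=(y-\theta,z).
\end{equation}

\begin{definition}
Let $J$ be an open interval containing $1$, on which $f$ is twice continuously differentiable with $f''>0$. The prior $\nu_0$ \emph{represents $f$ on $J$} if the following holds in the model \eqref{test}: for every sample having a unique GEL solution $(\hat\theta,\hat w)$, with $|\hat\theta|<1$ and $\hat w\in J^n$, the value $\hat\theta$ is a MEM estimate. The prior \emph{represents} $f$ if it does so on some such interval.
\end{definition}

In the last sentence the interval may be arbitrarily short and may depend on $n$.

\section{Working with a normalized prior}\label{sec3}

\begin{theorem}[Rigidity]\label{main}
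Assume A.1. If $f$ is represented by a normalized prior for infinitely many sample sizes $n$, then there exists $a\in\R$ such that $f=f_a$ in a neighborhood of $1$.
\end{theorem}

Consider the estimators produced by Theorem 2.1 in \cite{Rochet} from a distribution $\nu$ with unit mean and variance and a Laplace transform finite near $0$. By Theorem \ref{main}, the product prior can be replaced by a normalized one for infinitely many $n$ only if $\nu$ is Gaussian or an affine image of a Poisson distribution. The next result shows that every $f_a$ does occur, and identifies the priors.

\begin{theorem}\label{priors}
Let $n\geq3$, let $f=f_a$ near $1$, and let $\nu_0$ be normalized.
\begin{itemize}
\item[(i)] If $a\neq0$, then $\nu_0$ represents $f$ if and only if, for some integer $m\geq1$, it is the distribution of
\begin{equation}\label{boot}
W=\one+\frac1a\Big(\frac nm\,N-\one\Big),
\end{equation}
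where $N$ is multinomial with $m$ trials and $n$ equally likely cells. For these priors, the MEM estimates are the GEL estimates of $f_a$ in every model and for every sample.
\item[(ii)] If $a=0$, then $\nu_0$ represents $f$ if and only if it is spherically symmetric in $H$ about $\one$ and is not a Dirac mass.
\end{itemize}
\end{theorem}

Theorem \ref{main} excludes EL for large $n$. In this case a direct argument covers small samples too.

\begin{theorem}\label{EL}
For every $n\geq3$, no normalized prior represents the empirical likelihood divergence $f(x)=x-1-\log x$.
\end{theorem}

For priors on probability measures, the conclusion can be expressed in terms of resampling.

\begin{corollary}\label{simplex}
Suppose that, for infinitely many $n$, a prior carried by the simplex represents $f$ on a fixed interval $J$. Then $f=f_a$ near $1$ for some $a\geq1$. For each such $n\geq3$, the random measure $\mathbb P_n(W)$ is distributed as
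$$\Big(1-\frac1a\Big)\mathbb P_n+\frac1a\,\mathbb P_m^*$$
for some $m\geq1$, where $\mathbb P_n=\mathbb P_n(\one)$ and $\mathbb P_m^*$ is the empirical measure of $m$ draws with replacement from the sample. If $J=(0,\infty)$, then $a=1$: the prior is the bootstrap and the MEM estimator is ET.
\end{corollary}

For the usual analytic divergences, the failure is not confined to exceptional samples.

\begin{corollary}\label{as}
Let $f$ be real-analytic with $f''>0$ on an open interval $J\ni1$. Let $\nu_0$ be an exchangeable normalized prior that does not represent $f$. In the model \eqref{test}, assume that $\mu_0$ has a Lebesgue density. Then, almost surely, no point of $(-1,1)$ is both a MEM estimate and a GEL estimate with weights in $J^n$.
\end{corollary}

By Theorem \ref{EL}, this applies to EL with $J=(0,\infty)$, for every $n\geq3$ and every exchangeable prior on the simplex, including all symmetric Dirichlet priors.\bigskip

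These results concern exact equality of estimators, as does Theorem 2.1 in \cite{Rochet}. They do not prevent approximation by increasingly concentrated priors, as in \cite{GO,BS}. For a general $f$ outside the family $(f_a)$, the sample size beyond which no representation exists depends on $f$, and we do not estimate it.

The proofs rest on one observation. If a prior represents $f$, its entropy is an unknown function of $F$. On the level set $F=0$, this function enters only through one constant. The real level set is the single point $\one$, but the complex level set is large. Along it, the weights must remain equal to a logarithmic gradient of an entire function. When $n$ is large, a few weights can be moved along any path while the others compensate, and this forces a functional equation on $f$.

\section{Proofs}\label{sec4}

\subsection{Preliminary results}

Let $\nu_0$ be normalized and let $\mathcal C$ be the convex hull of its support. Put
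$$L(\tau)=\mathbb E_{\nu_0}\big[e^{\tau\cdot(W-\one)}\big],\qquad\Lambda=\log L,\qquad\mathcal I(w)=\inf\{\mathcal K(\mu,\nu_0):\mathbb E_\mu(W)=w\}.$$
The function $L$ is entire of exponential type on $\Cx^n$, and is unchanged when a multiple of $\one$ is added to $\tau$. The function $\mathcal I$ is convex, and infinite outside $\mathcal C$.

We use the following standard facts (see \cite[Chapter 9]{BN} and \cite[Section 3]{VCGHS}). If $\mathcal C$ has nonempty interior in $H$, then $\Lambda$ has a positive definite Hessian on $\one^\perp\subset\R^n$, and $\tau\mapsto w=\one+\nabla\Lambda(\tau)$ is an analytic diffeomorphism from $\one^\perp$ onto this interior. For such a pair $(\tau,w)$, the infimum defining $\mathcal I(w)$ is attained and
\begin{equation}\label{legendre}
\mathcal I(w)=\tau\cdot(w-\one)-\Lambda(\tau),\qquad\nabla\mathcal I(w)=\tau,
\end{equation}
where the gradient is taken in $H$.

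\begin{lemma}\label{local}
Let a normalized prior represent $f$ on $J$. Assume that $n\geq4$, or that $n=3$ and $f$ is analytic near $1$. Then $H\cap J^n\subset\mathcal C$, the function $f$ is analytic near $1$, and $L$ is symmetric in its variables. Moreover, $\mathcal I=g\circ F$ near $\one$ in $H$, where $g$ is analytic near $0$, with $g(0)=0$ and $c:=g'(0)>0$.
\end{lemma}

\begin{proof}
Fix $w\in H\cap J^n$, $w\neq\one$, and set
\begin{equation}\label{zw}
z(w)=\nabla F(w)-\frac{w\cdot\nabla F(w)}n\,\one,\qquad T=\{v\in H:\ z(w)\cdot v=0\}.
\end{equation}
Then $T=\{v\in H:\nabla F(w)\cdot(v-w)=0\}$, so $w$ is the unique minimizer of $F$ on $T$. For any $y\in\R^n$ with $|y\cdot w|<n$, the sample $(y_i,z_i(w))_{i\le n}$ has the unique GEL solution $(y\cdot w/n,w)$. Hence there is a MEM solution $(y\cdot w/n,\mu_y)$.

The constraint $|\theta|\leq1$ is inactive, so by convexity $\mu_y$ minimizes $\mathcal K(\cdot,\nu_0)$ over $\{\mu:\mathbb E_\mu(W)\in T\}$. This minimizer is unique and thus does not depend on $y$. Its mean $w'$ satisfies $y\cdot w'=y\cdot w$ for an open set of $y$, so $w'=w$. Therefore $w$ lies in $\mathcal C$ and minimizes $\mathcal I$ on $T$. It follows that $H\cap J^n$ lies in the interior of $\mathcal C$ and that, for $w\neq\one$,
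\begin{equation}\label{parallel}
\tau(w):=\nabla\mathcal I(w)\in\R\,\nabla F(w)+\R\one .
\end{equation}

If $n\geq4$, take $w=(x,1+\delta,1-\delta,2-x,1,\dots,1)$. Since $w\mapsto\tau(w)$ is injective, we can fix a small $\delta>0$ such that $\tau(w)\neq0$ for $x$ near $1$. By \eqref{parallel}, $\tau_2\ne\tau_3$ and
$$f'(x)=f'(1-\delta)+\big(f'(1+\delta)-f'(1-\delta)\big)\,\frac{\tau_1(w)-\tau_3(w)}{\tau_2(w)-\tau_3(w)} .$$
So $f$ is analytic near $1$.

By the analytic Morse lemma, $F$ is the squared Euclidean norm in suitable analytic coordinates on $H$ near $\one$. Spheres are connected since $n-1\geq2$, so \eqref{parallel} shows that $\mathcal I$ is radial in these coordinates. Its restriction to an axis is even and analytic, whence $\mathcal I=g\circ F$ with $g$ analytic. In particular $\tau(\one)=0$, so $g(0)=0$ by \eqref{legendre}. We have $g'(0)>0$ because the Hessian of $\mathcal I$ is positive definite. Finally $\mathcal I$ is symmetric near $\one$, so $L$ is symmetric near $0$, and hence everywhere.
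\end{proof}

From now on $f$ is analytic near $1$. Let $\psi$ be the germ at $0$ inverse to $x\mapsto f'(1+x)$, and let $\varphi=f(1+\psi)$. Thus
$$\psi(0)=\varphi(0)=0,\qquad\psi'(0)=1,\qquad\varphi'(u)=u\,\psi'(u).$$
In the situation of Lemma \ref{local}, the identities \eqref{legendre} extend to complex $\tau$ near $0$. With $w=\one+\nabla\Lambda(\tau)$, which covers a neighborhood of $\one$ in the complexification of $H$, they read
\begin{equation}\label{complex}
\tau-g'(F(w))\nabla F(w)\in\Cx\one,\qquad\tau\cdot(w-\one)-\Lambda(\tau)=g(F(w)).
\end{equation}
Hence there are functions $\alpha=1/g'(F(w))$ and $\beta$, holomorphic near $0$, such that $\beta(0)=0$ and
\begin{equation}\label{affine}
\partial_i\Lambda(\tau)=\psi\big(\alpha(\tau)\tau_i+\beta(\tau)\big),\qquad i=1,\dots,n.
\end{equation}
Since $L$ is symmetric, the divided differences
$$D_{1j}=\frac{\partial_1L-\partial_jL}{\tau_1-\tau_j}\quad(j=2,3),\qquad D_{123}=\frac{D_{12}-D_{13}}{\tau_2-\tau_3}$$
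are entire. By \eqref{affine}, we have near $0$
\begin{equation}\label{divided}
\begin{aligned}
D_{12}/L&=\alpha\,\psi'(\alpha\tau_1+\beta)&&\text{if }\tau_1=\tau_2,\\
2D_{123}/L&=\alpha^2\,\psi''(\alpha\tau_1+\beta)&&\text{if }\tau_1=\tau_2=\tau_3.
\end{aligned}
\end{equation}

We now describe the complex level set $F=0$. Consider the Riemann surface formed by all holomorphic germs obtained from $\psi$ by analytic continuation along paths in $\Cx$. Let $S$ be its universal cover, with a base point $o$ above the initial germ. Then $u$, $\psi$ and $\varphi$ are holomorphic functions on $S$, and $u$ is everywhere a local coordinate. These objects depend only on $f$.

For a configuration $p=(p_1,\dots,p_r)\in S^r$, write $u(p)$ and $\psi(p)$ for the vectors of values, and put
$$\Sigma(p)=\sum_{i=1}^rG(p_i),\qquad G=(\psi,\varphi):S\to\Cx^2.$$
We call $p$ \textit{null} if $\Sigma(p)=0$, and \textit{regular} if $\Sigma$ is a submersion at $p$. Since $G'=\psi'\,(1,u)$, a configuration is regular as soon as two of its points have $\psi'\neq0$ and different values of $u$. The regular null configurations form a complex manifold. We call $p$ \textit{reachable} if it lies in a connected component of this manifold whose closure contains $(o,\dots,o)$. Appending points equal to $o$ preserves reachability.

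\begin{lemma}\label{rules}
Let $n\geq3$ and suppose that a normalized prior on $\R^n$ represents $f$. Let $p,p'\in S^n$ be reachable.
\begin{itemize}
\item[(i)] If $u(p_i)=u(p_j)$, then $\psi(p_i)=\psi(p_j)$.
\item[(ii)] If $u(p')-u(p)\in\Cx\one$, then $\psi(p')=\psi(p)$.
\item[(iii)] If $u(p)\in\R^n$, then $u(p)\in\R\one$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\tau=c\,u(p)$. We claim that
\begin{equation}\label{key}
L(\tau)=e^{\tau\cdot\psi(p)},\qquad\nabla L(\tau)=L(\tau)\,\psi(p).
\end{equation}
For a null configuration near $(o,\dots,o)$, this is \eqref{complex} at $w=\one+\psi(p)$, because $F(w)=0$ and $\nabla F(w)=u(p)$. All terms in \eqref{key} are holomorphic on $S^n$, so the identity theorem extends it to every reachable $p$.

In particular $L(\tau)\neq0$ and $\psi(p)=\nabla L(\tau)/L(\tau)$. The symmetry of $L$ gives (i), and its invariance along $\one$ gives (ii). If $\tau$ is real, \eqref{key} yields $\Lambda(\tau)=\tau\cdot\nabla\Lambda(\tau)$. As $\Lambda(0)=0$ and $\Lambda$ is strictly convex on $\one^\perp$, this forces $\tau\in\R\one$.
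\end{proof}

\begin{lemma}\label{reach}
(a) Given two points of $S$, for all large $n$ some reachable configuration in $S^n$ contains both.

(b) Let $p\in S^r$, $r\geq3$, be regular and null, and let $p'$ be a null configuration, possibly empty. For all large $M$, the configuration $(p,\dots,p,p')$ with $M$ copies of $p$ is reachable.
\end{lemma}

\begin{proof}
On the surface $\{\sum_i\psi(p_i)=0\}\subset S^3$, the function $\sum_i\varphi(p_i)$ has a nondegenerate critical point at $(o,o,o)$. Its zero set consists locally of two curves, which are regular away from that point. So there is a reachable triple $q$.

Near a regular null configuration, $\Sigma$ has a continuous right inverse on a ball of some radius $\varepsilon>0$ about $0\in\Cx^2$. We may assume that it takes regular values and sends $0$ to the given configuration. Suppose that $M$ such blocks are available, with the same $\varepsilon$, and that some further points move along a path on which their sum $\zeta$ starts at $0$ and satisfies $|\zeta|<M\varepsilon$. Displace each block so that its sum is $-\zeta/M$. The whole configuration then stays regular and null. If $\zeta$ returns to $0$, the blocks return to their initial positions. We say that the blocks \textit{absorb} the move.

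For (a), start from $M$ copies of $q$ and two points $o$. Move these two points to the given ones along fixed paths. For large $M$, the copies of $q$ absorb the move. Then append points $o$.

For (b), let $\tilde q=(q,o,\dots,o)\in S^r$. Fix a path from $p$ to $\tilde q$ and a path from $p'$ to $(o,\dots,o)$, and let $C$ bound $|\Sigma|$ on both. Choose $\varepsilon$ suitable for both $p$ and $\tilde q$, and let $(M-1)\varepsilon>C$. First move $p'$ to $(o,\dots,o)$, the copies of $p$ absorbing the move. Then turn the copies of $p$ into $\tilde q$ one at a time. Each of these moves is absorbed by the other $M-1$ blocks. We arrive at $(\tilde q,\dots,\tilde q,o,\dots,o)$, which is reachable since all copies of $q$ can be moved together toward $(o,o,o)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

By Lemma \ref{local}, $f$ is analytic near $1$. By assumption, Lemma \ref{rules} is available for arbitrarily large $n$. We use two classical facts of potential theory.
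\begin{description}
\item P.1. The complement of a closed polar subset of $\Cx$ is connected, and every subharmonic function bounded above on it is constant \cite[Section 3.6]{Ransford}.
\item P.2. A domain of a Riemann surface whose complement is not polar has a Green function, see \cite[Chapter IV]{AS}.
\end{description}

\noindent\textit{Step 1: $\psi$ is single-valued.} By Lemmas \ref{reach}(a) and \ref{rules}(i), two points of $S$ with the same value of $u$ have the same value of $\psi$. Hence $\psi$ is a holomorphic function on the domain $\Omega=u(S)\subset\Cx$, and every continuation of the initial germ is a germ of this function. In particular, $S$ is the universal cover of $\Omega$.\bigskip

\noindent\textit{Step 2: the complement of $\Omega$ is polar.} Fix one representing prior with $n\geq4$, and let $e=(1,1,1,0,\dots,0)$. Put
$$x(t)=\frac{\partial_1L}{L}(te)=\frac13\,\frac d{dt}\log L(te),\qquad v(t)=\alpha(te)\,t+\beta(te).$$
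The function $t\mapsto L(te)$ is the Laplace transform of a bounded nonconstant random variable. By Hadamard's factorization theorem, it has a zero. So $x$ is meromorphic on $\Cx$ with at least one pole, and $x'(0)>0$.

Near $0$ we have $x=\psi(v)$. By \eqref{divided}, the function $\rho=\psi''(v)/\psi'(v)^2$ extends meromorphically to $\Cx$. Differentiating $x=\psi(v)$ twice gives
$$v''=\Big(\frac{x''}{x'}-\rho\,x'\Big)v'.$$
Let $D$ be the plane deprived of the poles of $x$ and of the coefficient of this linear equation. Then $v$ can be continued along every path in $D$, the derivative $v'$ never vanishes, and any two branches differ by an affine map. Along such a path, $x\circ v^{-1}$ is an analytic continuation of $\psi$. By Step 1, every branch of $v$ takes its values in $\Omega$ and satisfies
\begin{equation}\label{line}
\psi(v(t))=x(t),\qquad t\in D.
\end{equation}

Let $\Gamma$ be the group of complex affine maps $\sigma$ such that $\sigma(\Omega)=\Omega$ and $\psi\circ\sigma=\psi$. If $\sigma\circ v$ is another branch of $v$ at $0$, then $\psi\circ\sigma=\psi$ near $0$ by \eqref{line}. The functions $\psi\circ\sigma$ and $\psi\circ\sigma^{-1}$ then continue $\psi$ to $\sigma^{-1}(\Omega)$ and $\sigma(\Omega)$. Both sets are therefore contained in $\Omega$, and $\sigma\in\Gamma$.

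The group $\Gamma$ is discrete, because $\psi$ is injective near $0$. If it consists of Euclidean motions, it acts properly discontinuously on $U=\Cx$. Otherwise it contains a strict contraction, with fixed point $u_*$, and $u_*\notin\Omega$ because $\psi$ is not constant. In this case $\Gamma$ contains no nontrivial translation, since conjugation would produce arbitrarily small ones. Commutators are translations, so $\Gamma$ is abelian and fixes $u_*$. It then acts properly discontinuously on $U=\Cx\setminus\{u_*\}$, as a discrete subgroup of $\Cx^*$.

In both cases $U/\Gamma$ is a Riemann surface, and $v$ induces a nonconstant single-valued holomorphic map from $D$ to its subdomain $\Omega/\Gamma$. If $U\setminus\Omega$ were not polar, its image in $U/\Gamma$ would not be polar either, and $\Omega/\Gamma$ would have a Green function by P.2. Its pullback would be a nonconstant positive superharmonic function on $D$, contradicting P.1. Hence $\Cx\setminus\Omega$ is polar.\bigskip

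\noindent\textit{Step 3: a functional equation.} Fix a small $b\neq0$. The set $\Omega_b=\Omega\cap(\Omega-b)$ has a closed polar complement, so P.1 applies to it. We claim that the four functions
\begin{equation}\label{four}
\psi'(u),\qquad u\,\psi'(u),\qquad\psi'(u+b),\qquad(u+b)\,\psi'(u+b)
\end{equation}
are linearly dependent on $\Omega_b$. Assume the contrary.

Let $S_b$ be the universal cover of $\Omega_b$. The maps $u$ and $u+b$ lift to holomorphic maps $j_0,j_1:S_b\to S$. Set $\tilde G=(G\circ j_0,G\circ j_1):S_b\to\Cx^4$. Its derivative with respect to $u$ is the vector \eqref{four}.

For a nonzero complex linear form $\ell$, the harmonic function $\mathrm{Re}\,\ell(\tilde G)$ is nonconstant, and deck transformations change it by additive constants. If it were bounded above, these constants would vanish. It would then descend to $\Omega_b$, contradicting P.1. So $\tilde G(S_b)$ lies in no real half-space, and its convex hull is $\Cx^4$. Choose finitely many values $\zeta_j\in\tilde G(S_b)$ whose convex hull has $0$ in its interior, and let $C=\sum_j|\zeta_j|$.

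By linear independence, a generic quadruple of points of $S_b$ has two properties: the four derivatives of $\tilde G$ are linearly independent, and $\psi(u+b)\neq\psi(u)$ at the first point. Call such a quadruple \textit{good}. By the inverse function theorem, the sums of $\tilde G$ over good quadruples cover a ball, with center $\zeta_*$ and radius $\varepsilon>0$. Fix an integer $M_1>C/\varepsilon$.

We now use a rounding argument of Shapley--Folkman type. For every large integer $l$, the point $-M_1\zeta_*/l$ is a convex combination of the $\zeta_j$. Multiplying the coefficients by $l$ and rounding, we obtain integers $l_j\geq0$ with
$$\sum_jl_j=l,\qquad\Big|\sum_jl_j\zeta_j+M_1\zeta_*\Big|\leq C.$$
Hence $-M_1^{-1}\sum_jl_j\zeta_j$ is the sum of $\tilde G$ over a good quadruple. Take $M_1$ copies of this quadruple and $l_j$ copies of a preimage of each $\zeta_j$. We obtain, for every large $r=l+4M_1$, a configuration $s^{(r)}\in S_b^r$ which contains a good quadruple and over which $\tilde G$ sums to zero. Both $j_0(s^{(r)})$ and $j_1(s^{(r)})$ are regular and null.

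Fix such an $r$. Every large $n$ can be written $n=Mr+r'$ with $r\leq r'<2r$. Let $s=(s^{(r)},\dots,s^{(r)},s^{(r')})\in S_b^n$. There are finitely many values of $r'$, so Lemma \ref{reach}(b) shows that $p=j_0(s)$ and $p'=j_1(s)$ are both reachable for all large $n$. They satisfy $u(p')=u(p)+b\one$, whereas $\psi(p')\neq\psi(p)$ because $s$ contains a good quadruple. This contradicts Lemma \ref{rules}(ii) and proves the claim.\bigskip

\noindent\textit{Step 4: solving the equation.} By Step 3, the function $R_b(u)=\psi'(u+b)/\psi'(u)$ is rational of degree at most one, for every small $b\neq0$. So is $(R_b-1)/b$, which tends to $\chi=\psi''/\psi'$ near $0$ as $b\to0$. Normalizing the four coefficients and passing to a subsequence, we see that $\chi$ is rational of degree at most one.

Suppose first that $\chi(u)=a+\kappa u$. Then $R_b$ is a multiple of $e^{\kappa bu}$, so $\kappa=0$. Thus $\psi'(u)=e^{au}=1+a\psi(u)$, with $a=\psi''(0)$ real. This says that $f=f_a$ near $1$.

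It remains to exclude the case $\chi(u)=a+\kappa/(u-u_0)$, with $\kappa\neq0$ and $u_0\neq0$. Here
$$\psi'(u)=e^{au}\Big(1-\frac u{u_0}\Big)^\kappa,\qquad R_b(u)=e^{ab}\Big(\frac{u+b-u_0}{u-u_0}\Big)^\kappa,$$
which forces $\kappa=\pm1$.

If $\kappa=-1$, then $\psi'$ has a nonzero residue at $u_0$. So $\psi$ is multivalued, contradicting Step 1.

If $\kappa=1$ and $a\neq0$, then $\psi$ is entire and transcendental. Any $\sigma\in\Gamma$ satisfies $\sigma'\cdot(\psi'\circ\sigma)=\psi'$. Comparing exponential factors and zeros gives $\sigma'=1$ and $\sigma(u_0)=u_0$. So $\Gamma$ is trivial, and the function $v$ of Step 2 is single-valued on $D$. At a pole of $x$, equation \eqref{line} forces $v\to\infty$, so $v$ has a pole there. Then $x=\psi\circ v$ has an essential singularity at that point, a contradiction.

If $\kappa=1$ and $a=0$, then $u_0=-1/\psi''(0)$ is real. With $\xi=1-u/u_0$,
$$\psi=\frac{u_0}2(1-\xi^2),\qquad\varphi=u_0^2\Big(\frac{1-\xi^2}2-\frac{1-\xi^3}3\Big).$$
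The six points $\xi=(2,-1,-1,0,0,0)$ satisfy $\sum_i\xi_i^2=\sum_i\xi_i^3=6$, and so form a null configuration. It is regular because of its first two points. By Lemma \ref{reach}(b), repeating it and appending points $o$ gives a reachable configuration for every large $n$. Its vector $u(p)$ is real and is not a multiple of $\one$. This contradicts Lemma \ref{rules}(iii) and completes the proof.

\subsection{Proof of Theorem \ref{priors}}

(i) Let $\nu_0$ represent $f$. Here $1+a\psi(u)=\psi'(u)=e^{au}$. Take $e=(1,1,0,\dots,0)$ and $h(t)=a\,t\,\alpha(te)$. By \eqref{divided} and \eqref{affine}, we have near $0$
$$h(t)=a\,t\,\frac{D_{12}}{L+a\,\partial_1L}(te),\qquad \exp h(t)=\frac{L+a\,\partial_1L}{L+a\,\partial_3L}(te).$$
So $h$ and $\exp h$ are both meromorphic on $\Cx$, and therefore $h$ is entire. The second identity then involves two entire functions of exponential type with the same zeros. By Hadamard's theorem, $h$ is affine. As $h(0)=0$, the function $\alpha(te)=1/g'(F(\one+\nabla\Lambda(te)))$ is constant. The argument of $g'$ is not constant, so $g'\equiv c$.

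Since $\sum_i\partial_i\Lambda=0$, equation \eqref{affine} becomes
$$1+a\,\partial_i\Lambda(\tau)=\frac{n\exp(a\tau_i/c)}{\sum_j\exp(a\tau_j/c)}.$$
Put $m=nc/a^2>0$ and integrate. Near $0$,
$$L(\tau)=\exp\Big(-\frac{\one\cdot\tau}a\Big)\Big(\frac1n\sum_{j=1}^n\exp\frac{n\tau_j}{am}\Big)^m.$$
On the line $\tau=(t,0,\dots,0)$, the sum has simple zeros. As $L$ is entire, $m$ is an integer. We recognize the Laplace transform of $W-\one$ for $W$ as in \eqref{boot}.

Conversely, let $\nu_0$ be the law of \eqref{boot}. For $w\in H$, put $\pi_i=(1+a(w_i-1))/n$. If some $\pi_i$ is negative, then $\mathcal I(w)=\infty$. Otherwise the infimum defining $\mathcal I(w)$ is attained by making $N$ multinomial with probabilities $\pi_i$, and equals $m\sum_i\pi_i\log(n\pi_i)$. In both cases
$$\mathcal I(w)=\frac{ma^2}n\sum_{i=1}^nf_a(w_i).$$
So MEM and the GEL procedure of $f_a$ always have the same estimates. In the model \eqref{test} the GEL problem is convex, and a solution for $f$ with weights close to $\one$ is also a solution for $f_a$. Hence $\nu_0$ represents $f$.\medskip

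(ii) If $\nu_0$ represents $f$, Lemma \ref{local} shows that it is not a Dirac mass and that $\mathcal I$ is radial near $\one$. Then $L$ is radial on $\one^\perp$, first near $0$ and then everywhere, so $\nu_0$ is spherically symmetric. Conversely, for such a prior, $\mathcal I$ is a nondecreasing function of $|w-\one|$, and it is finite and attained near $\one$. Hence GEL weights close to $\one$ also minimize $\mathcal I$ under the constraints.

\subsection{Proof of Theorem \ref{EL}}

For EL, put $w=1+\psi(u)=1/(1-u)$. Then $\log w$ is a global coordinate on $S$, and $\varphi=w-1-\log w$. A triple is null when $\sum_iw_i=3$ and $\sum_i\log w_i=0$. For $s\in[1/2,1]$, define $\vartheta\in[0,\pi]$ by
$$\cos\vartheta=\frac12\big(3s^{-1}-s^{-3}\big).$$
This is possible because the right side increases from $-1$ to $1$ on this interval. The triples given by
$$\log w=(-2\log s,\ \log s+i\vartheta,\ \log s-i\vartheta)$$
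are null. They start at $(o,o,o)$ for $s=1$. They are regular for $s<1$, since $w_1\neq w_2$ and $\psi'$ has no zero. So the final triple, for which $w=(4,-\frac12,-\frac12)$ and $u=(\frac34,3,3)$, is reachable. Appending $n-3$ points $o$ gives a reachable configuration whose vector $u$ is real and is not a multiple of $\one$. By Lemma \ref{rules}(iii), no normalized prior on $\R^n$ represents $f$.

\subsection{Proof of Corollary \ref{simplex}}

Theorem \ref{main} gives $f=f_a$ near $1$, and Theorem \ref{priors} describes the priors. By Lemma \ref{local}, $\mathcal C$ contains $H\cap J^n$, which has points at a distance of order $\sqrt n$ from $\one$. If $a=0$, then $\mathcal C$ is a ball about $\one$ inside the simplex, of radius at most $\sqrt{n/(n-1)}$. This is impossible for large $n$.

So $a\ne0$ and the prior is the law of \eqref{boot}. The vertices of $\mathcal C$ have coordinates $1-1/a$ and $1+(n-1)/a$. These are nonnegative for arbitrarily large $n$ only if $a\geq1$. Finally, if $J=(0,\infty)$, then $\mathcal C$ is the whole simplex, so $1-1/a=0$.

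\subsection{Proof of Corollary \ref{as}}

Write $y=(Y_i)_{i\le n}$, $z=(Z_i)_{i\le n}$ and $T_z=\{v\in H:z\cdot v=0\}$. Almost surely $\one\notin T_z$, which settles the case $\nu_0=\delta_{\one}$. Otherwise, by exchangeability, $\nu_0$ has mean $\one$ and its covariance on $\one^\perp$ is a positive multiple of the identity. So $\one$ is interior to $\mathcal C$ and $\nabla\mathcal I(\one)=0$.

Let $B$ be the intersection of $J^n$ with the interior of $\mathcal C$, and let $\mathcal Z\subset B$ be the set where the differentials of $\mathcal I$ and $F$ on $H$ are linearly dependent. If $\mathcal Z=B$, then any point of $B$ that minimizes $F$ on some $T_z$ also minimizes $\mathcal I$ there, and $\nu_0$ represents $f$. This is excluded, so $\mathcal Z$ is a proper analytic subset of the convex open set $B$. Hence $\mathcal Z'=(\mathcal Z\cup\partial\mathcal C)\cap J^n$ is Lebesgue-null in $H$.

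Suppose that some point of $(-1,1)$ is an estimate for both procedures, with GEL weights $w\in J^n$ and MEM weights $w'=\mathbb E_{\nu^*}(W)$. As in Lemma \ref{local}, $w$ and $w'$ minimize $F$ and $\mathcal I$ on $T_z$ and are determined by $z$ alone. If $w\neq w'$, the equality $y\cdot w=y\cdot w'$ has conditional probability zero given $z$. If $w=w'\neq\one$, the Lagrange conditions show that $w\in\mathcal Z'$ and that $z$ is a multiple of the vector $z(w)$ in \eqref{zw}. So $z$ lies in the image of the null set $\R\times\mathcal Z'$ under a smooth map between $n$-dimensional manifolds. This event also has probability zero.

\end{document}
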